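# Polynomial phase estimation by phase unwrapping when the order grows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least squares unwrapping estimator of a polynomial phase signal is known to be strongly consistent and asymptotically normal when the order $m$ is fixed. We let $m$ grow with the number of samples $N$, up to a small power of $N$. The estimated coefficients are consistent if and only if $N/4^m\to\infty$. We find the limiting probability of success at this threshold and prove asymptotic normality up to it. Beyond the threshold the phase is still recovered. Its mean square error is governed by an effective dimension given by a sum over prime powers. Under regular noise, no estimator improves on the threshold or on the order of this error.

**Keywords:** polynomial phase signals, phase unwrapping, growing dimension, aliasing, cyclotomic polynomials.

## 1. Introduction

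Radar returns, sonar echoes and animal calls are often modelled as complex exponentials with polynomial phase. With uniform sampling one observes
$$Y_n=\rho e^{2\pi j y(n)}+X_n,\qquad y(t)=\tilde\mu_0+\tilde\mu_1t+\dots+\tilde\mu_mt^m,$$
for $n=1,\dots,N$, where $j=\sqrt{-1}$, $\rho>0$ and $X_n$ is noise. The *least squares unwrapping* (LSU) estimator fits a polynomial of order $m$ to the arguments of the $Y_n$, measuring residuals around the circle.

McKilliam, Quinn, Clarkson, Moran and Vellambi [1] proved that this estimator is strongly consistent and asymptotically normal for fixed $m$. Later work includes limit theorems for least squares in two dimensions [2] and a fast multidimensional estimator that is efficient at high signal-to-noise ratio [3]. The case $m=0$ is treated in depth in [4]. All of these results keep the order fixed, and we know of no earlier limit theory in which it grows. In particular, they do not say how many samples a given order requires.

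We answer this question. The coefficients are estimated consistently exactly when $N/4^m\to\infty$. The obstruction is that $2^{-m-1}(-1)^n$ agrees modulo one with a polynomial of order $m$. We call small sequences of this kind *near aliases*. Further near aliases appear as $m$ increases, and they behave like extra regression parameters. For $m=N^{o(1)}$ the total squared phase error is asymptotically that of a regression with
$$m+1+D\Big(\frac{m+1}{\log N}\Big)\quad\text{parameters, where}\quad D(x)\sim\frac{\pi^2}{4}x^2\log x\quad(x\to\infty).$$
The usual count $m+1$ is asymptotically correct if and only if $m=o(\log^2N/\log\log N)$.

The main step is a classification of near aliases, which draws on several earlier ideas. Polynomials with large coefficients but small residues were constructed by Garcia-Morchon, Rietman, Shparlinski and Tolhuizen [5], as obstructions to noisy interpolation over prime fields. As in [1], we difference along arithmetic progressions. We replace the binomial difference operator by a Bloch–Pólya polynomial [6] and average over the step, as in the self-correction of polynomials in coding theory. Our norm computation is a dual form of the principle that an integer polynomial of small height with a high order zero at $1$ must vanish at other roots of unity [7, 8, 9].

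Section 2 collects facts about recurrences, and Section 3 describes the near aliases. Section 4 states the statistical results, which are proved in Sections 5 and 6. Section 7 gives lower bounds for arbitrary estimators. The classification and a uniform approximation are proved in the appendices.

## 2. Recurrences and cyclotomic polynomials

Write $\lceil x\rfloor$ for the nearest integer to $x$, with halves rounded up, and $\langle x\rangle=x-\lceil x\rfloor$. The Euclidean norm is $\|\cdot\|$, and $\Pi_V$ is orthogonal projection onto $V$. The order $m=m_N$ may depend on $N$. Put
$$L=(m+2)^3,\qquad R=L\log N,\qquad \eta=\frac{\log R}{\log N},\qquad\delta=\sqrt\eta,\qquad \tau=\frac{m+1}{\log N}.$$

Unless stated otherwise, **$N$ is large and $m\le N^{c_0}$**, where $c_0>0$ is a sufficiently small absolute constant. Thus $R=N^\eta$ with $\eta\le4c_0$ as small as we need. If $m=N^{o(1)}$ then $\eta\to0$. Constants implied by $\ll$, $\asymp$ and $O$ are absolute in Sections 2 and 3 and Appendix A. Elsewhere they may depend on the noise distribution. Limit statements, other than almost sure ones, may be read along any subsequence of $N$.

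Let $\varphi$ be Euler's function, $\Lambda$ von Mangoldt's function and $\Psi_q$ the $q$th cyclotomic polynomial, so that $\Psi_1(z)=z-1$. For $q<q'$ the resultant satisfies [10]
$$\log|\operatorname{Res}(\Psi_q,\Psi_{q'})|=\begin{cases}\varphi(q)\Lambda(q'/q),&q\mid q',\\0,&\text{otherwise.}\end{cases}\tag{1}$$
We also use Markov's inequality: a polynomial $P$ of degree at most $k$ satisfies $\sup_{[0,N]}|P'|\le2k^2N^{-1}\sup_{[0,N]}|P|$.

Let $(Sv)_n=v_{n+1}$ and $\Delta=S-1$. A real polynomial $A$ of degree less than $N$ defines a map $A(S):\mathbb R^N\to\mathbb R^{N-\deg A}$, whose kernel $\ker A$ has dimension $\deg A$. Call a subspace *admissible* if it equals $\ker A$ for some $A=\prod_{q\le L}\Psi_q^{r_q}$ of degree at most $L$. Its elements have unique representations
$$v_n=\sum_\zeta\zeta^nP_\zeta(n),\tag{2}$$
where $\zeta$ runs over the roots of $A$ and $P_\zeta$ is a polynomial of degree less than the multiplicity of $\zeta$.

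**Lemma 1.** *Let $v$ lie in an admissible space and put $I_\zeta=\int_0^N|P_\zeta|^2$. Then*
$$\Big|\,\|v\|^2-\sum_\zeta I_\zeta\Big|\le\frac{8L^6}{N}\sum_\zeta I_\zeta,\qquad \sup_{[0,N]}|P_\zeta|\le\frac{2L\|v\|}{\sqrt N},\qquad\|v\|_\infty\le\frac{R^2\|v\|}{\sqrt N}.$$

*Proof.* Expansion in Legendre polynomials gives $\sup|P_\zeta|^2\le L^2I_\zeta/N$. The polynomial $W=P_\zeta\overline{P_\xi}$ has degree less than $2L$, so its total variation on $[0,N]$ is at most $8L\sup|W|$. When $\zeta=\xi$, this bounds $|\sum_nW(n)-I_\zeta|$.

When $\zeta\ne\xi$ we have $|1-\zeta\bar\xi|\ge4/L^2$, and summation by parts gives $|\sum_n(\zeta\bar\xi)^nW(n)|\le8L^3\sup|W|$. Each pair of roots therefore contributes an error of at most $8L^5N^{-1}\sqrt{I_\zeta I_\xi}$. There are at most $L$ roots, so the first inequality follows by Cauchy–Schwarz. It implies $\sum I_\zeta\le2\|v\|^2$, and the other two follow. ∎

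For $x\ge0$ and $q\ge2$ define
$$\nu_q(x)=\Big\lceil\frac{x\Lambda(q)}{\varphi(q)}\Big\rfloor,\qquad D(x)=\sum_{q\ge2}\varphi(q)\nu_q(x).\tag{3}$$
Only finitely many prime powers contribute. The step function $D$ vanishes for $x<1/\log4$. Its first four jumps are at $1/\log4$, $1/\log3$, $2/\log5$ and $1/\log2$, and come from $q=2,3,5,4$.

**Lemma 2.** *We have $D(x)\ll x^2\log(2+x)$, and $D(x)\sim\frac{\pi^2}{4}x^2\log x$ as $x\to\infty$.*

*Proof.* Let $\Sigma(x)$ be the sum of $\varphi(q)$ over those $q$ with $\varphi(q)\le x\Lambda(q)$. It vanishes for small $x$. For large $x$ the primes in the sum are those up to $(1+o(1))x\log x$, and higher prime powers contribute $O((x\log x)^{3/2})$. The prime number theorem gives $\Sigma(x)\sim\frac12x^2\log x$, and so $\Sigma(x)\ll x^2\log(2+x)$ for all $x$. Now
$$D(x)=\sum_{i\ge1}\Sigma\Big(\frac{x}{i-1/2}\Big),\qquad\sum_{i\ge1}\frac1{(i-1/2)^2}=\frac{\pi^2}2 .$$
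This gives the bound, and dominated convergence gives the asymptotic formula. ∎

## 3. Aliases and near aliases

Two phase polynomials produce the same samples when their difference is integer valued. The box
$$B=\prod_{k=0}^m\Big[-\frac1{2\,k!},\frac1{2\,k!}\Big)$$
contains exactly one coefficient vector from each such class [1, Section 3]. Let $\operatorname{dealias}(\mu)$ denote the representative of $\mu$ in $B$.

Let $\mathcal P=\ker\Psi_1^{m+1}$ be the space of sampled polynomials of order at most $m$. Since $\Delta^{m+1}$ maps $\mathbb Z^N$ onto $\mathbb Z^{N-m-1}$, the vectors that agree with a polynomial modulo one form the closed group
$$\mathcal G=\mathcal P+\mathbb Z^N=\{u\in\mathbb R^N:\Delta^{m+1}u\text{ has integer entries}\}.$$
A *near alias* is a vector $u\in\mathcal G$ with $\|u\|_\infty\le\frac12$ and $\|u\|\le R$.

For the basic example, put
$$a_n=\frac{(-1)^n}{\sqrt N},\qquad \beta=\frac{\sqrt N}{2^{m+1}},\qquad V_1=\mathcal P\oplus\mathbb Ra=\ker(\Psi_1^{m+1}\Psi_2).$$
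Since $\Delta a=-2a$,
$$\mathcal G\cap V_1=\mathcal P+\beta\mathbb Z\,a.\tag{4}$$
Thus $\beta a$ is a near alias once $4^m$ is comparable with $N$. To describe all near aliases, let
$$E(x)=\ker\Big(\Psi_1^{m+1}\prod_{q\ge2}\Psi_q^{\nu_q(x)}\Big),\qquad E^-=E((1-\delta)\tau),\qquad d_N=m+1+D(\tau).$$
By Lemma 2, $d_N\le L/2$. Note that $E(x)=V_1$ for $1/\log4\le x<1/\log3$.

**Theorem 1.** *There is an admissible space $E^+\supseteq E^-$ with the following properties.*

1. *Every near alias lies in $E^+$.*
2. *Every point of $E^-$ is within distance $1/R$ of $\mathcal G\cap E^-$.*
3. *$\dim E^\pm\asymp d_N$. If $m=N^{o(1)}$, then $\dim E^\pm\sim d_N$.*
4. *If $x$ is fixed and $\limsup\tau<x$, then $E^+\subseteq E(x)$ for large $N$.*

The proof is in Appendix A.

## 4. The least squares unwrapping estimator

The argument of $Y_n$, divided by $2\pi$, can be written as $\Theta_n=\langle y(n)+\Phi_n\rangle$, with phase noise $\Phi_n\in[-\frac12,\frac12)$. The LSU estimator $\hat\mu$ is any measurable minimiser over $B$ of
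$$\sum_{n=1}^N\Big\langle\Theta_n-\sum_{k=0}^m\mu_kn^k\Big\rangle^2 .$$
Write $\hat y$ for the fitted polynomial. The true coefficients are arbitrary and may change with $N$.

We use the noise assumptions of the central limit theorem in [1].

* **(A1)** The variables $\Phi_1,\Phi_2,\dots$ are independent and identically distributed, and $x=0$ is the unique minimiser of $\mathbb E\langle\Phi_1+x\rangle^2$ on $[-\frac12,\frac12)$.
* **(A2)** They have a density $f$, the function $f(\langle x\rangle)$ is continuous at $-\frac12$, and $h=f(-\frac12)<1$.

Assumption (A1) implies $\mathbb E\Phi_1=0$ [1, Proposition 2]. Put
$$\sigma^2=\mathbb E\Phi_1^2,\qquad s=\frac{\sigma}{1-h},\qquad\omega_N=\sup_{|t|\le N^{-1/3}}\big|f(\langle\tfrac12+t\rangle)-h\big| .$$
Then $\omega_N\to0$. The coefficient error is measured by
$$\hat\lambda=\operatorname{dealias}(\tilde\mu-\hat\mu),\qquad\hat\psi_k=N^k\hat\lambda_k,\qquad\hat z(t)=\sum_{k=0}^m\hat\lambda_kt^k,\qquad\xi_N=\sup_{0\le t\le N}|\hat z(t)|.$$
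For fixed $m$, the statement $\xi_N\to0$ is equivalent to $\hat\psi\to0$, which is the notion of consistency in [1].

**Theorem 2.** *Assume (A1), (A2) and $m\le N^{c_0}$. Let $Z$ be standard normal.*

1. *(Threshold) If $N/4^m\to\kappa\in[0,\infty]$ and $0<\varepsilon<\frac12$, then*
$$\Pr\{\xi_N<\varepsilon\}\to\Pr\Big\{|Z|<\frac{\sqrt\kappa}{4s}\Big\}.$$
*In particular, $\xi_N\to0$ in probability if and only if $N/4^m\to\infty$.*

2. *(Strong consistency) If*
$$\liminf_{N\to\infty}\frac{N}{4^m\log\log N}>32s^2,$$
*then almost surely $\xi_N\to0$ and $N^k\hat\lambda_k\to0$ for each fixed $k$. If the upper limit of this ratio is less than $32s^2$, then almost surely $\xi_N\ge\frac12$ infinitely often.*

3. *(Asymptotic normality) Suppose $N/4^m\to\infty$ and $m\omega_N\to0$. Let $\mathbf C=(1/(i+k+1))_{i,k=0}^m$ be the Hilbert matrix. For any nonzero vectors $\alpha=\alpha_N\in\mathbb R^{m+1}$,*
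$$\frac{\sqrt N\,\alpha'\hat\psi}{s\sqrt{\alpha'\mathbf C^{-1}\alpha}}\to Z\quad\text{in distribution.}$$

The next theorem concerns the phase error
$$\hat u_n=\langle y(n)-\hat y(n)\rangle,\qquad n=1,\dots,N,$$
and applies on both sides of the threshold. Let $\Phi=(\Phi_1,\dots,\Phi_N)'$.

**Theorem 3.** *Assume (A1), (A2) and $m\le N^{c_0}$.*

1. *(Strong consistency) $\|\hat u\|_\infty\to0$ almost surely. The weaker conclusion that $\|\hat u\|^2/N\to0$ almost surely needs only (A1) and $m^2\log N=o(N)$.*

2. *(Mean square error) $\mathbb E\|\hat u\|^2\asymp d_N$. If $m=N^{o(1)}$, then*
$$\mathbb E\|\hat u\|^2\sim\frac{\sigma^2}{(1-h)^2}\Big(m+1+D\Big(\frac{m+1}{\log N}\Big)\Big).$$

3. *(Asymptotic normality) Suppose $d_N\omega_N\to0$. Then*
$$\mathbb E\,\big\|\Pi_{E^-}\hat u+(1-h)^{-1}\Pi_{E^-}\Phi\big\|^2\to0 .$$
*For any deterministic unit vectors $b\in E^-$, and in particular for $b\in\mathcal P$, the variable $b'\hat u/s$ is asymptotically standard normal. If also $\tau\to x<\infty$ and $D$ is continuous at $x$, then $\|\hat u+(1-h)^{-1}\Pi_{E(x)}\Phi\|\to0$ in probability.*

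The conditions involving $\omega_N$ are automatic for bounded $m$. They hold for all $m\le N^{c_0}$ when $f(\langle x\rangle)$ is Lipschitz, as it is when the $X_n$ are circularly symmetric Gaussian.

For fixed $m$, Theorem 2(3) and the Cramér–Wold device give the central limit theorem of [1], with covariance $s^2\mathbf C^{-1}$. The consistency statement of [1], which does not assume (A2), is recovered at the end of Section 5.

By Lemma 2, $d_N\sim m+1$ if and only if $\tau\log(2+\tau)=o(\log N)$. This is the condition $m=o(\log^2N/\log\log N)$ mentioned in the introduction.

## 5. Proof of consistency

The vector $\hat u$ minimises
$$F(u)=\sum_{n=1}^N\big(\langle\Phi_n+u_n\rangle^2-\Phi_n^2\big)$$
over $\mathcal G$. Put $g(x)=\mathbb E\langle\Phi_1+x\rangle^2-\sigma^2$. For $|x|\le\frac12$,
$$\langle\Phi_n+x\rangle^2-\Phi_n^2=2\Phi_nx+x^2-2\big(|\Phi_n+x|-\tfrac12\big)_+ .\tag{5}$$
Taking expectations gives $g(x)=2\int_0^x(x-t)\big(1-f(\langle\frac12-t\rangle)\big)\,dt$. Hence $g(0)=g'(0)=0$, the derivative $g'$ is absolutely continuous, and
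$$|g''(x)-2(1-h)|\le2\omega_N\quad\text{for almost every }|x|\le N^{-1/3}.\tag{6}$$
Together with (A1) and the continuity of $g$, this shows that $g(x)\ge\gamma\langle x\rangle^2$ for some $\gamma>0$.

**Lemma 3.** *With probability $1-O(N^{-2})$, the vector $\hat u$ is a near alias. If we assume only (A1) and $m^2\log N=o(N)$, then $\|\hat u\|^2/N\to0$ almost surely.*

*Proof.* Let $\mathcal N$ consist of the vectors $(\langle P(n)\rangle)_{n\le N}$, where $P$ has order at most $m$ and coefficients in $N^{-m-2}\mathbb Z$. Then $|\mathcal N|\le N^{(m+1)(m+2)}$. Rounding the coefficients of $y-\hat y$ gives $v\in\mathcal N$ with $|\langle v_n-\hat u_n\rangle|\le1/N$ for all $n$. Since $\langle x\rangle^2$ is 1-Lipschitz and $F(\hat u)\le0$, this $v$ satisfies $F(v)\le1$ and $\|\hat u\|^2\le\|v\|^2+1$.

For a fixed $v\in\mathcal N$, the $n$th summand of $F(v)$ is at most $|v_n|$ in absolute value. Hoeffding's inequality gives
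$$\Pr\{F(v)\le1\}\le e^{-\gamma^2\|v\|^2/8}\quad\text{whenever}\quad\mathbb EF(v)\ge\gamma\|v\|^2\ge2.\tag{7}$$
A union bound shows that $\|\hat u\|^2\ll(m+2)^2\log N=o(R^2)$ with probability $1-O(N^{-2})$.

Now assume only (A1), and fix $\varepsilon>0$. If $\|v\|^2\ge2\varepsilon N$, the entries with $v_n^2\ge\varepsilon$ carry at least half of $\|v\|^2$. So (7) applies to all such $v$, with $\gamma$ depending on $\varepsilon$. Since $\log|\mathcal N|=o(N)$, a union bound and the Borel–Cantelli lemma finish the proof. ∎

By Theorem 1 and Lemma 1, every near alias has entries of size at most $R^3/\sqrt N$. Theorem 3(1) follows.

Lemma 11 in Appendix B shows that, for any deterministic admissible $V$, with probability $1-O(N^{-2})$,
$$\|\Pi_V\Phi\|^2\le2R,\qquad\sup_{v\in V,\ \|v\|\le4R}\Big|F(v)-2\Phi'v-\sum_ng(v_n)\Big|\le N^{-1/5}.\tag{8}$$
Let $\mathcal A_N$ be the event that $\hat u$ is a near alias and that (8) holds for both $V=E^+$ and $V=V_1$. Its probability is $1-O(N^{-2})$, so almost surely it occurs for all large $N$.

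**Lemma 4.** *On $\mathcal A_N$, we have $\xi_N\le N^{-1/3}$ if $\hat u\in\mathcal P$, and $\xi_N\ge\frac12$ otherwise.*

*Proof.* We have $\hat z(n)\equiv\hat u_n$ modulo one. If $\xi_N<\frac12$, then $\hat u_n=\hat z(n)$ and so $\hat u\in\mathcal P$.

Conversely, suppose $\hat u_n=P(n)$ with $P$ of order at most $m$. Lemma 1 gives $\sup_{[0,N]}|P|\le N^{-1/3}$. By Markov's inequality $|P^{(k)}(0)|<\frac12$ for every $k$, so the coefficient vector of $P$ lies in $B$. The polynomial $P-\hat z$ takes integer values at more than $m$ consecutive integers, and hence at all integers. Therefore $P=\hat z$. ∎

The next lemma shows that the event $\hat u\in\mathcal P$ is decided by the single statistic
$$Z_N=-\frac{a'\Phi}{1-h}.$$

**Lemma 5.** *Fix $c>0$. The following hold on $\mathcal A_N$, with deterministic $o(1)$ terms.*

*(a) If $\beta\ge c$ and $\hat u\notin\mathcal P$, then $|Z_N|\ge(\frac12-o(1))\beta$.*

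*(b) If $\beta^*\in[c,2R]$ is an integer multiple of $\beta$ and $\hat u\in\mathcal P$, then $|Z_N|\le(\frac12+o(1))\beta^*$.*

*Proof.* Let $v\in\mathcal P$ with $\|v\|\le2R$, and let $|x|\le2R$. By Lemma 1, all entries of $v$ and $v+xa$ are at most $N^{-1/3}$ in size. So (6) gives
$$\Big|\sum_n\big(g(v_n+xa_n)-g(v_n)\big)-x\sum_na_ng'(v_n)-(1-h)x^2\Big|\le\omega_Nx^2 .$$
The polynomial underlying $v$ has at most $m+1$ monotone pieces on $[0,N]$ and is bounded there by $N^{-1/3}$. Since $g'$ is Lipschitz near zero, the sequence $g'(v_n)$ has supremum and total variation $O((m+1)N^{-1/3})$. Summation by parts gives $|x\sum_na_ng'(v_n)|\ll R(m+1)N^{-5/6}$. Combining this with (8),
$$\big|F(v+xa)-F(v)-(1-h)(x^2-2xZ_N)\big|\le\omega_Nx^2+3N^{-1/5}.\tag{9}$$

For (a), the condition $\beta\ge c$ gives $\tau\le1/\log4+o(1)$. So $\hat u\in V_1$ by parts 1 and 4 of Theorem 1. By (4) and Lemma 1, $\hat u=v+xa$ with $v\in\mathcal P$, $\|v\|\le2R$ and $\beta\le|x|\le2R$. Since $F(\hat u)\le F(v)$, inequality (9) forces $|Z_N|\ge(\frac12-o(1))|x|$.

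For (b), both vectors $\hat u\pm\beta^*a$ lie in $\mathcal G$, so $F(\hat u\pm\beta^*a)\ge F(\hat u)$. Apply (9) with $v=\hat u$ and $x=\pm\beta^*$. ∎

We can now prove Theorem 2(1). The central limit theorem gives $Z_N\to sZ$ in distribution, and $\beta/2\to\sqrt\kappa/4$. By Lemma 4 it suffices to find the limit of $\Pr\{\hat u\in\mathcal P\}$.

* If $\kappa=\infty$, the limit is $1$ by Lemma 5(a).
* If $0<\kappa<\infty$, use both parts of Lemma 5, with $\beta^*=\beta$.
* If $\kappa=0$, use Lemma 5(b) with $\beta^*\to c$, and then let $c\downarrow0$.

If $N/4^m$ does not tend to infinity, it has a finite limit along some subsequence, so consistency fails.

For Theorem 2(2), Kolmogorov's law of the iterated logarithm gives
$$\limsup_{N\to\infty}\frac{|Z_N|}{\sqrt{2\log\log N}}=s\quad\text{almost surely.}$$
The first hypothesis says that the lower limit of $(\beta/2)/\sqrt{2\log\log N}$ exceeds $s$. Lemmas 4 and 5(a) then give $\xi_N\le N^{-1/3}$ for all large $N$. Since $m=O(\log N)$, Markov's inequality gives $|N^k\hat\lambda_k|\le(2m^2)^k\xi_N\to0$ for each fixed $k\ge1$, and $|\hat\lambda_0|\le\xi_N$.

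Under the second hypothesis, let $\beta^*$ be the least multiple of $\beta$ that is at least $1$. Then $\beta^*\le\beta+1\le2R$, and almost surely the inequality in Lemma 5(b) fails infinitely often. Hence $\xi_N\ge\frac12$ infinitely often.

Finally, let $m$ be fixed and assume only (A1). Lemma 3 and Lemma 6 in Appendix A give $\|\hat u\|_\infty\to0$ almost surely. The integer vector $\Delta^{m+1}\hat u$ is then eventually zero, so $\hat u_n=P(n)$ with $\sup_{[0,N]}|P|\to0$ by Lemma 1. As in Lemma 4, $P=\hat z$. This is the consistency statement of [1].

## 6. Proof of asymptotic normality and of the error formula

Put $w=-\Pi_{E^+}\Phi/(1-h)$. We show that $\hat u$ is almost a nearest point to $w$ in the group $\mathcal G\cap E^+$.

Work on $\mathcal A_N$, where $\hat u\in E^+$ and $\|w\|=O(\sqrt R)$. By (6) and (8), every $v\in E^+$ with $\|v\|\le4R$ satisfies
$$\big|F(v)-(1-h)\big(\|v-w\|^2-\|w\|^2\big)\big|\le\omega_N\|v\|^2+N^{-1/5}.\tag{10}$$
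Since $F(\hat u)\le0$, it follows that $\|\hat u\|^2\ll\|w\|^2+N^{-1/5}$.

Let $v^*$ be a nearest point to $w$ in $\mathcal G\cap E^+$. Then $\|v^*\|\le2\|w\|$ and $F(\hat u)\le F(v^*)$. So (10) gives
$$\|\hat u-w\|^2\le\|v^*-w\|^2+O\big(\omega_N\|w\|^2+N^{-1/5}\big).$$
Given any $v\in\mathcal G\cap E^+$, Theorem 1(2) lets us subtract from $v$ a point of $\mathcal G\cap E^-$ within $1/R$ of $\Pi_{E^-}(v-w)$. Hence
$$\|v^*-w\|^2\le\|(1-\Pi_{E^-})(v-w)\|^2+R^{-2}.$$
The choices $v=\hat u$ and $v=0$ give, respectively,
$$\|\Pi_{E^-}(\hat u-w)\|^2\le\epsilon_N,\qquad\|\hat u-w\|^2\le\|w-\Pi_{E^-}w\|^2+\epsilon_N,\tag{11}$$
where $\epsilon_N=O(\omega_N\|w\|^2+N^{-1/5}+R^{-2})$.

All the squared norms in (11) are $O(N)$, so the complement of $\mathcal A_N$ contributes $O(1/N)$ to their expectations. Also $\mathbb E\|\Pi_V\Phi\|^2=\sigma^2\dim V$ for every deterministic subspace $V$. In particular $\mathbb E\epsilon_N=O(d_N\omega_N)+o(1)=o(d_N)$. The triangle inequality now yields
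$$s\sqrt{\dim E^-}-o(\sqrt{d_N})\le\big(\mathbb E\|\hat u\|^2\big)^{1/2}\le s\sqrt{\dim E^+}+s\sqrt{\dim E^+-\dim E^-}+o(\sqrt{d_N}).$$
With Theorem 1(3), this proves Theorem 3(2).

If $d_N\omega_N\to0$, then $\mathbb E\epsilon_N\to0$, and (11) gives the first assertion of Theorem 3(3). For unit vectors $b\in E^-$ we therefore have
$$b'\hat u=-\frac{b'\Phi}{1-h}+o_P(1).$$
Lemma 1 gives $\|b\|_\infty\to0$, so Lindeberg's theorem applies. If $\tau\to x$ and $D$ is continuous at $x$, then $E(\cdot)$ is constant near $x$. Theorem 1(4) then gives $E^-=E^+=E(x)$ for large $N$. Since $\hat u\in E^+$ on $\mathcal A_N$, the last assertion follows.

It remains to prove Theorem 2(3). Here $d_N\le m+2$ for large $N$, so Theorem 3(3) applies. Write $v(\psi)\in\mathcal P$ for the vector with entries $\sum_k\psi_k(n/N)^k$. By Lemma 1,
$$\|v(\psi)\|^2=(1+o(1))N\psi'\mathbf C\psi$$
uniformly in $\psi$. Let $b\in\mathcal P$ be the vector with $b'v(\psi)=\alpha'\psi$ for all $\psi$. Then
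$$\|b\|^2=\sup_{\psi\ne0}\frac{(\alpha'\psi)^2}{\|v(\psi)\|^2}\sim\frac{\alpha'\mathbf C^{-1}\alpha}{N}.$$
By Theorem 2(1), $\hat u=v(\hat\psi)$ with probability tending to one, and then $\alpha'\hat\psi=b'\hat u$. Applying Theorem 3(3) to $b/\|b\|$ completes the proof.

## 7. Lower bounds for arbitrary estimators

Suppose that the observations are independent and that the law of the $n$th depends only on $y(n)$ modulo one. Call the model *regular* if, for some constant $K$, the laws at two phases differing by $t$ have Hellinger affinity at least $1-Kt^2$. This holds for the $\Theta_n$ when $\sqrt{f(\langle x\rangle)}$ is absolutely continuous with square integrable derivative over a period. It also holds for the complex samples $Y_n$ in circularly symmetric Gaussian noise. For any estimator, define $\xi_N$ and $\hat u$ as in Section 4.

**Theorem 4.** *In a regular model with $m\le N^{c_0}$, the following hold for every estimator.*

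1. *If $N/4^m$ is bounded, then $\liminf_N\sup_{\tilde\mu}\Pr\{\xi_N\ge\frac14\}>0$.*
2. *$\sup_{\tilde\mu}\mathbb E\|\hat u\|^2\ge c\,d_N$ for large $N$, where $c>0$ depends only on $K$.*

*Proof.* Suppose two phase vectors differ by $u$, where $K\|u\|_\infty^2\le\frac12$. The affinity of the joint laws is at least $e^{-2K\|u\|^2}$. By Le Cam's inequality, the two error probabilities of any test between them sum to at least
$$\tfrac12e^{-4K\|u\|^2}.\tag{12}$$

For part 1, take the phase vectors $0$ and $\beta a$. Here $\|\beta a\|=\beta$ is bounded and $\|\beta a\|_\infty\to0$. No estimate can have $\xi_N<\frac14$ for both. Otherwise the difference of the two error polynomials would be smaller than $\frac12$ and congruent to $\beta a_n$ at every $n$. It would then equal $\beta a_n$, although $a\notin\mathcal P$. So (12) proves the claim.

For part 2, let $k=\dim E^-$. By Theorem 1(2), choose $v^{(1)},\dots,v^{(k)}\in\mathcal G\cap E^-$ within $1/R$ of the members of an orthonormal basis. Since $k\le R$,
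$$\tfrac12\|x\|\le\Big\|\sum_ix_iv^{(i)}\Big\|\le2\|x\|\qquad(x\in\mathbb R^k).$$
Consider the phase vectors $\sum_ix_iv^{(i)}$ with $x$ uniform on $\{0,1\}^k$. By Lemma 1 their entries are $o(1)$, so their wrapped and Euclidean distances agree.

Let $\hat x$ index the one nearest to the estimate in wrapped distance. The triangle inequality gives $\|\hat u\|^2\ge\|\hat x-x\|^2/16$. Conditioning on the other coordinates and using (12) gives $\Pr\{\hat x_i\ne x_i\}\ge\frac14e^{-16K}$ for each $i$. Summing over $i$, as in Assouad's method [11], shows that the average risk is at least $ke^{-16K}/64$. Finally $k\asymp d_N$. ∎

## 8. Conclusion

The LSU coefficients are consistent precisely when $N/4^m\to\infty$. Under a mild smoothness condition they are asymptotically normal throughout that range. Beyond it, the estimator still recovers the phase, with effective dimension $m+1+D((m+1)/\log N)$. In regular models, including Gaussian noise, both the threshold and the order of the phase error are optimal.

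We have not optimised $c_0$. We have also not determined the leading constant of the error when $m$ is a fixed power of $N$, or its exact order when $m>N^{c_0}$.

## Appendix A. The structure of near aliases

We prove Theorem 1. We use repeatedly that $A(S)u$ has integer entries whenever $u\in\mathcal G$ and $A\in\mathbb Z[z]$ is divisible by $(z-1)^{m+1}$.

We begin with the pigeonhole construction of [6]. There are $2^{L+1}$ polynomials $\sum_{i=0}^Lc_iz^i$ with $c_i\in\{0,1\}$. Their moment vectors $(\sum_ic_ii^k)_{k=0}^m$ take at most $(L+2)^{(m+1)(m+2)/2}$ values. This is less than $2^{L+1}$, because $L+2\le4^{m+2}$. Subtracting two polynomials with the same moments and dividing by the lowest term gives
$$Q(z)=1+\sum_{i=1}^Lc_iz^i,\qquad c_i\in\{0,\pm1\},\qquad(z-1)^{m+1}\mid Q(z).$$

**Lemma 6.** *If $u\in\mathcal G$ and $\|u\|_\infty\le\frac12$, then $\|u\|_\infty\le2L^{3/2}N^{-1/2}\|u\|$.*

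*Proof.* Let $H=\lfloor(N-1)/(2L)\rfloor\ge N/(4L)$. For each $n$, one choice of sign keeps all the indices $n\pm it$, with $i\le L$ and $t\le H$, inside $\{1,\dots,N\}$. Both $Q(z^t)$ and its reversal are divisible by $(z-1)^{m+1}$, so $u_n+\sum_ic_iu_{n\pm it}$ is an integer. Since $|u_n|$ is the distance from $u_n$ to $\mathbb Z$,
$$|u_n|\le\sum_{i=1}^L|u_{n\pm it}|.$$
Averaging over $t=1,\dots,H$ and applying Cauchy–Schwarz gives $|u_n|\le L\|u\|/\sqrt H$. ∎

**Lemma 7.** *Every near alias lies in $\ker Q$ and has the form (2), where each $\zeta$ with $P_\zeta\ne0$ is a root of unity of order at most $L$.*

*Proof.* By Lemma 6, $(L+1)\|u\|_\infty<1$. So the integer vectors $Q(S^t)u$ vanish for $t=1,\dots,L+1$. The case $t=1$ gives a representation (2) over the roots of $Q$, all of which are nonzero. Use it to extend $u$ to $\mathbb Z$.

The extended sequence $Q(S^t)u$ is annihilated by $Q(S)$ and vanishes at $N-tL\ge L$ consecutive integers. It is therefore identically zero. Comparing leading coefficients gives $Q(\zeta^t)=0$ whenever $P_\zeta\ne0$. Since $Q$ has at most $L$ roots, two of $\zeta,\dots,\zeta^{L+1}$ coincide. ∎

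Let $r_q$ be the largest value of $1+\deg P_\zeta$ over all near aliases and all $\zeta$ of order $q$. Set $r_q=0$ if all these polynomials vanish. Put
$$A=\prod_q\Psi_q^{r_q},\qquad E^+=\ker A .$$
The $\Psi_q$ are irreducible over $\mathbb Q$, so $A$ divides $Q$. Thus $E^+$ is admissible and Theorem 1(1) holds. Small multiples of $(n^m)_{n\le N}$ are near aliases, so $r_1\ge m+1$.

**Lemma 8.** *Suppose that $q\ge2$ and $r_q\ge1$, or that $q=1$ and $r_1>m+1$. Then*
$$(1-8\eta)\big(r_q-\tfrac12\big)\log N\le\sum_{k\ge2}\Lambda(k)r_{qk}+\sum_{k\mid q}\Lambda(k)\frac{\varphi(q/k)}{\varphi(q)}r_{q/k}.\tag{13}$$

*Proof.* Write $r=r_q$ and take a near alias $u$ attaining this maximum. The polynomial $A_q=A/\Psi_q$ is divisible by $(z-1)^{m+1}$, so $x=A_q(S)u$ has integer entries.

The operator $A_q(S)$ kills the terms of (2) whose roots have order other than $q$. At a root $\zeta$ of order $q$, the polynomial $A_q$ vanishes to order exactly $r-1$. Expanding $A_q(\zeta S)=A_q(\zeta+\zeta\Delta)$ in powers of $\Delta$ gives
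$$x_n=\sum_{\zeta\text{ of order }q}b_\zeta\zeta^n,\qquad b_\zeta=\big(\zeta\Psi_q'(\zeta)\big)^{r-1}P_\zeta^{(r-1)}\prod_{q'\ne q}\Psi_{q'}(\zeta)^{r_{q'}}.$$
Here $P_\zeta^{(r-1)}$ is a constant, and it is nonzero for at least one $\zeta$. The numbers $qb_\zeta=\sum_{n=1}^qx_n\zeta^{-n}$ are therefore the Galois conjugates of a nonzero algebraic integer. Hence $\prod_\zeta|qb_\zeta|\ge1$.

Differentiating $z^q-1$ shows that $\Psi_q'(\zeta)$ divides $q$ in $\mathbb Z[\zeta]$, so $\prod_\zeta|\Psi_q'(\zeta)|\le q^{\varphi(q)}$. Lemma 1 and Markov's inequality give
$$|P_\zeta^{(r-1)}|\le\Big(\frac{2L^2}{N}\Big)^{r-1}\frac{2LR}{\sqrt N}\le R^{3r}N^{-(r-1/2)}.$$
Taking logarithms and using $q\le R$, we obtain
$$\varphi(q)\Big(\big(r-\tfrac12\big)\log N-4r\log R\Big)\le\sum_{q'\ne q}r_{q'}\log|\operatorname{Res}(\Psi_q,\Psi_{q'})| .$$
Now apply (1) and $r\le2(r-\frac12)$. ∎

For $q\ge2$, the term $k=q$ in the last sum of (13) is $r_1\Lambda(q)/\varphi(q)$. This term produces $\nu_q$. We next show that the other terms are of lower order in total.

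**Lemma 9.** *We have $r_1=m+1$, and $d=\sum_{q\ge2}\varphi(q)r_q$ satisfies*
$$d\le D\Big(\frac{\tau}{1-\delta}\Big)+O\big(\delta\tau^2\log(2+\tau)\big).$$
*If $\tau$ is bounded and $N$ is large, then $r_q\le\nu_q(\tau/(1-\delta))$ for all $q\ge2$.*

*Proof.* Let $\Omega=\{q\ge2:r_q\ge1\}$. If $\Omega$ is empty, (13) with $q=1$ rules out $r_1>m+1$, and the rest is trivial. Otherwise put
$$X=\max\Omega,\qquad\ell=\log X\le\eta\log N,\qquad M=\max_{q\in\Omega}\varphi(q)r_q,\qquad T=\sum_{q\in\Omega}r_q .$$
For $q\in\Omega$, the right side of (13) is $r_1\Lambda(q)/\varphi(q)+e_q$, where
$$e_q=\sum_{k\ge2}\Lambda(k)r_{qk}+\sum_{k\mid q,\ k<q}\Lambda(k)\frac{\varphi(q/k)}{\varphi(q)}r_{q/k}.$$

We claim that
$$\varphi(q)e_q\ll M\ell,\qquad\sum_{q\in\Omega}e_q\ll T\ell,\qquad\sum_{q\in\Omega}\varphi(q)e_q\ll d\ell+MT.\tag{14}$$
We use $\varphi(qk)\ge\varphi(q)\varphi(k)$, the bound $\varphi(k)\ge k/2$ for prime powers $k$, and the standard estimates
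$$\sum_{k\mid q}\Lambda(k)=\log q,\qquad\sum_{k\le x}\Lambda(k)\ll x,\qquad\sum_{k\le X}\frac{\Lambda(k)}{\varphi(k)}\ll\ell .$$

* For the first bound in (14), use $\varphi(q)r_{qk}\le M/\varphi(k)$ in the first sum of $e_q$, and $\varphi(q/k)r_{q/k}\le M$ in the second.
* For the second bound, the coefficient of each $r_{q'}$ in $\sum e_q$ is at most $\log q'+\sum_{k\le X}\Lambda(k)/\varphi(k)\ll\ell$.
* For the third bound, the coefficient of $r_{q'}$ in $\sum\varphi(q)e_q$ is at most $\varphi(q')\log q'+\varphi(q')\sum_{k:\,q'k\in\Omega}\Lambda(k)$. A prime power $k$ in this last sum satisfies $\varphi(q')k/2\le\varphi(q'k)\le M$. So the coefficient is at most $\varphi(q')\ell+O(M)$.

This proves (14).

By (13), $r_q\log N\le4\big(r_1\Lambda(q)/\varphi(q)+e_q\big)$ for $q\in\Omega$. With (14) this gives $M\log N\ll(r_1+M)\ell$ and $T\log N\ll(r_1+T)\ell$. Since $\eta$ is small,
$$M,\ T\ll r_1\ell/\log N .$$
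If $r_1>m+1$, then (13) with $q=1$ gives $r_1\log N\le4T\ell\ll\eta^2r_1\log N$, which is impossible. So $r_1=m+1$ and $M,T\ll\tau\ell$. Also $\sqrt{X/2}\le\varphi(X)\le M\ll\tau\log X$, so $\ell\ll\log(2+\tau)$.

Suppose $r_q>\nu_q(\tau/(1-\delta))$. Then $\tau\Lambda(q)/\varphi(q)<(1-\delta)(r_q-\frac12)$, and (13) gives
$$(\delta-8\eta)\big(r_q-\tfrac12\big)\log N\le e_q.$$
Since $\delta\ge16\eta$, every $q\in\Omega$ therefore satisfies
$$r_q\le\nu_q\Big(\frac\tau{1-\delta}\Big)+\frac{4e_q}{\delta\log N}.\tag{15}$$
Multiply by $\varphi(q)$ and sum over $\Omega$. Using (14) and $\ell\le\delta^2\log N$, we get
$$d\le D\Big(\frac\tau{1-\delta}\Big)+O\big(\delta d+\delta\tau^2\log(2+\tau)\big).$$
By Lemma 2 this implies $d\ll\tau^2\log(2+\tau)$, and the stated bound follows.

If $\tau$ is bounded, then $e_q=O(1)$ while $\delta\log N\to\infty$. The last term in (15) is then eventually less than one, which proves the final claim. ∎

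The last lemma constructs near aliases. The divisibility it uses is a version of Fleck's classical congruence for sums of binomial coefficients.

**Lemma 10.** *Let $q\ge2$ and $r=\nu_q((1-\delta)\tau)\ge1$. Then $\ker\Psi_q^r$ has a basis consisting of vectors in $\mathcal G$ of norm at most $R^{-2}$.*

*Proof.* The integer $q$ is a power of a prime $p$, and $q\le2\varphi(q)\le2d_N\le R$. The vectors
$$v_n=n^i\sum_{\zeta\text{ of order }q}\zeta^{n+t},\qquad0\le i<r,\quad0\le t<\varphi(q),$$
form a basis of $\ker\Psi_q^r$, by the nonvanishing of a Vandermonde determinant. They have integer entries and norm at most $qN^{r-1/2}$.

We have $(z-1)^{\varphi(q)}=\Psi_q(z)+pG(z)$ for some $G\in\mathbb Z[z]$. Put $J=\lfloor(m+1)/\varphi(q)\rfloor$ and expand $\Delta^{\varphi(q)J}=(\Psi_q(S)+pG(S))^J$. The terms containing at least $r$ factors $\Psi_q(S)$ annihilate $v$. So the entries of $\Delta^{m+1}v$ lie in $p^{J-r+1}\mathbb Z$, and $p^{r-J-1}v\in\mathcal G$.

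The definition of $r$ gives $p^{J+1}\ge p^{(m+1)/\varphi(q)}\ge N^{(1+\delta)(r-1/2)}$. Since $r+1\le4(r-\frac12)$ and $\delta\ge8\eta$,
$$\|p^{r-J-1}v\|\le q^{r+1}N^{-\delta(r-1/2)}\le N^{-(\delta-4\eta)(r-1/2)}\le R^{-2}.\qquad∎$$

We now finish the proof of Theorem 1. The space $E^-$ is spanned by $\mathcal P$ and at most $R$ vectors from Lemma 10. These vectors are near aliases, so $E^-\subseteq E^+$. Rounding their coefficients to integers proves part 2.

Lemmas 2 and 9 give
$$\dim E^+\ll m+1+\tau^2\log(2+\tau)\ll m+1+D(\tau/2)\le\dim E^-\le d_N .$$
Since also $d_N\ll m+1+\tau^2\log(2+\tau)$, all these quantities are comparable. Part 4 follows from the last statement of Lemma 9, because $\delta\to0$ when $\tau$ is bounded.

Finally let $m=N^{o(1)}$, so that $\delta\to0$. It suffices to prove $\dim E^\pm\sim d_N$ along subsequences on which $\tau$ has a limit in $[0,\infty]$.

* If $\tau\to\infty$, use Lemmas 2 and 9.
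* If the limit is finite and positive, then $m\to\infty$ and all three dimensions are $m+O(1)$.
* If $\tau\to0$, then $E^\pm=\mathcal P$ by part 4, and $d_N=m+1$. ∎

## Appendix B. A uniform approximation

**Lemma 11.** *Assume (A1) and (A2). For any deterministic admissible space $V$, both bounds in (8) hold with probability $1-O(N^{-2})$.*

*Proof.* For a unit vector $b$, Hoeffding's inequality gives $\Pr\{|b'\Phi|>\sqrt{2\log N}\}\le2N^{-4}$. Applying this to an orthonormal basis of $V$ proves the first bound.

Let $v\in V$ with $\|v\|\le4R$. By Lemma 1, $\|v\|_\infty\le\theta:=4R^3N^{-1/2}$. Put $U_n=(|\Phi_n+v_n|-\frac12)_+$. By (5),
$$F(v)-2\Phi'v-\sum_ng(v_n)=-2\sum_n(U_n-\mathbb EU_n).\tag{16}$$
We have $0\le U_n\le|v_n|\le\theta$. Since $f$ is bounded near $\pm\frac12$, the variable $U_n$ is nonzero with probability $O(\theta)$. Hence $\sum_n\operatorname{Var}U_n\ll\theta R^2$. By Bernstein's inequality, except with probability $2e^{-4R}$, the size of (16) is
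$$O\big(\sqrt{\theta R^3}+\theta R\big)=O\big(R^3N^{-1/4}\big).$$

The ball of radius $4R$ in $V$ has a $1/N$-net with at most $(12RN)^L\le e^{2R}$ points. The bound therefore holds throughout the net except with probability $2e^{-2R}=O(N^{-2})$. Moving $v$ a distance $1/N$ changes (16) by at most $4N^{-1/2}$. For $\eta\le1/100$ and large $N$, the total is at most $N^{-1/5}$. ∎
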